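\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{examp}[defi]{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ol}{\overline}
\newcommand{\vp}{\varphi}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\spn}[1]{\langle #1 \rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rA}{\mathbf{A}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\lit}{lit}
\DeclareMathOperator{\rk}{r}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\whd}{whd}

\begin{document}

\title{On arc-consistent representations of XOR constraints:\\ a short proof of the superpolynomial lower bound}
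\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider CNF-representations, with auxiliary variables allowed, of systems of linear equations over the two-element field. Gwynne and Kullmann \cite{GK13} proved that polynomial size is impossible in general, if unit-clause propagation has to refute every inconsistent partial assignment to the variables of the system. This rules out short arc-consistent (AC) representations. Their proof passes through monotone circuits and monotone span programs, and rests in the end on Razborov's lower bound for perfect matching.

  We give a short self-contained proof, with a lower bound of the same order $n^{\Omega(\log n)}$ for a system in $n$ variables. The variables are the non-zero vectors of a binary vector space, and the equations say that the sum over each subspace of more than half the dimension is $1$. These subspaces provide both solutions and inconsistent partial assignments. Therefore one elementary counting lemma, a subspace version of the known monotone switching lemma, and one induction along unit-clause propagation suffice. Exponential bounds are known by longer arguments; the contribution here is the simplicity of the proof.
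\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $\ZZ_2 = \set{0,1}$ be the field with two elements, with addition $\oplus$. To hand a system $F$ of linear equations over $\ZZ_2$ to a SAT solver, one represents it by a clause-set $G$, possibly using auxiliary variables. The representation is called \emph{arc-consistent} (AC) if, after any partial assignment to the variables of $F$, unit-clause propagation detects inconsistency and finds all forced assignments. Asking only for the detection of inconsistency gives the weaker condition $\hd^{\var(F)}(G) \le 1$, ``relative hardness at most $1$''. Size is measured by the number $\ell$ of literal occurrences.

\subsection{The lower bound}
\label{sec:introlowb}

Our subject is the main theorem of Gwynne and Kullmann (Theorem 6.5 in \cite{GK13}; see also Theorem 11.2 in \cite{GK14}).

\begin{thm}\label{thm:main}
  For every polynomial $q$ there is an XOR-clause-set $F$ such that all CNF-representations $G$ of $F$ with $\hd^{\var(F)}(G) \le 1$ have $\ell(G) > q(\ell(F))$.
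\end{thm}

We take a variable $v_p$ for each non-zero vector $p$ of a vector space over $\ZZ_2$. For each ``large'' subspace $A$, that is, of more than half the dimension, we take the equation $\bigoplus_{p \in A \sm \set{0}} v_p = 1$. Now $A$ plays two roles. Setting its variables to $0$ is inconsistent. And setting its variables to $1$ and all others to $0$ is a solution, because two large subspaces share an odd number of non-zero vectors.

\begin{examp}\label{exp:fano}
  The two-dimensional subspaces of $\ZZ_2^3$ are the seven lines of the Fano plane, and they give the equations $v_p \oplus v_{p'} \oplus v_{p+p'} = 1$ for $p \ne p'$. Two lines have one or three points in common, so the characteristic vector of any line fulfils all seven equations.
\end{examp}

Suppose there were a short representation of relative hardness at most $1$. We attach to each literal $x$ a set of low-dimensional subspaces, such that the following holds for most large $A$. If propagation from the inconsistent assignment of $A$ derives $x$, then $A$ contains one of them. If $x$ is false in the solution of $A$, then $A$ intersects all of them non-trivially. A single conflict $x, \ol{x}$ then yields two low-dimensional subspaces such that most large subspaces intersect one of the two non-trivially. But a random large subspace is far too sparse for that.

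\subsection{Literature review}
\label{sec:litrev}

\subsubsection{Proofs via monotone circuits}

The proof in \cite{GK13} has three parts. Following \cite{BKNW09}, a representation is turned into a monotone circuit. A monotone span program is turned into one linear system, by ``doping'' its equations. Finally the separation of monotone span programs from monotone circuits is quoted from \cite{BGW99}. The difficulty sits in this last part, which relies on Razborov's analysis of perfect matching \cite{Raz85}.

The separation has since been made exponential, and by the reductions of \cite{GK13} this carries over to Theorem \ref{thm:main}. The first such proof \cite{GKRS19} uses the lifting theorem of \cite{GGKS20}. The simplest earlier route known to us is via the bound for the odd-factor function by Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov \cite{CGRSS25}. It quotes the robust sunflower lemma, derives from it a sunflower lemma for matchings, and then runs the approximation method with a plucking procedure. For rank and span functions of suitable matrices, \cite{CFMSY25,CFMSY26,She26} develop sunflower lemmas under bounded independence, with \cite{She26} reaching monotone circuit size $2^{\Omega(\sqrt{N})}$ on $N$ inputs. These bounds are stronger than the one of \cite{GK13}, and stronger than ours.

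\subsubsection{Approximation without sunflowers}

The method we use is not new. It is the symmetric form of Razborov's approximation method, which grew out of Haken's bottleneck counting \cite{Hak95} and was developed by Berg and Ulfberg \cite{BU99} and by Jukna \cite{Juk99}; see Sections 9.3 and 9.4 of \cite{Juk12}. Lemma \ref{lem:switch} is their monotone switching lemma, with dimension in place of length, and the induction in Theorem \ref{thm:lower} adapts their alternation between CNF- and DNF-approximators. Unit-clause propagation is organised in rounds as in \cite{BKNW09,GK13}.

This method needs sparsity on both sides: a given input bit should rarely be $1$ in an accepted input, and rarely be $0$ in a rejected input. In the above sunflower proofs over $\ZZ_2$ the rejected inputs come from a random two-colouring or hyperplane, and each bit is $0$ about half of the time. Indeed Section 9.3 of \cite{Juk12} names perfect matching as a function for which the method seems to fail.

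What we add is a linear system for which both sides are sparse, and are even given by the same distribution. The parity property behind it is classical in the theory of Reed--Muller codes (Chapter 13 of \cite{MS77}), but we have not seen it used for this purpose. With this system no sunflower lemma, plucking or lifting is needed, and we can also dispense with the two reductions of \cite{GK13}. The only tools are basic linear algebra and the union bound.

\subsection{Overview on results}

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:system} defines the systems $F_r$ and proves the counting lemma. Section \ref{sec:lower} proves the lower bound for $F_r$ (Theorem \ref{thm:lower}), which completes the proof of Theorem \ref{thm:main}. Section \ref{sec:whd} is a supplement: it proves the extension to bounded relative w-hardness (Corollary 6.6 in \cite{GK13}), so that this too is available without outside results. Section \ref{sec:open} discusses the limits of the argument.

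\section{Preliminaries}
\label{sec:prelim}

The notions are those of \cite{GK13}. A clause is a finite set of literals without a complementary pair $x, \ol{x}$, the empty clause is $\bot$, and a clause-set is a finite set of clauses. For a clause-set $G$ we write $\var(G)$ for its variables, $\lit(G)$ for the literals of both signs over them, and $\ell(G) := \sum_{C \in G} \abs{C}$. Applying a partial assignment $\vp$ deletes satisfied clauses and falsified literals, with result $\vp * G$. Unit-clause propagation $\rk_1$ keeps setting literals of unit-clauses to $1$, and returns $\set{\bot}$ if the empty clause appears.

An \textbf{XOR-clause-set} is a clause-set $F$ in which each clause $C$ is read as the equation $\bigoplus_{x \in C} x = 0$; right-hand side $1$ is expressed by complementing one literal. A \textbf{CNF-representation} of $F$ is a clause-set $G$ with $\var(F) \sse \var(G)$, whose satisfying total assignments, restricted to $\var(F)$, are exactly the solutions of $F$. The condition $\hd^{V}(G) \le 1$ means that $\rk_1(\vp * G) = \set{\bot}$ whenever $\vp$ assigns only variables in $V$ and $\vp * G$ is unsatisfiable.

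We run unit-clause propagation in \textbf{rounds}. Given $G$ with $\bot \notin G$ and $\vp$, let $L_0$ be the set of literals made true by $\vp$, and let
\[
  L_{t+1} := L_t \cup \set{x : \text{there is $C \in G$ with $x \in C$ and $\ol{y} \in L_t$ for all $y \in C \sm \set{x}$}}.
\]
Only literals occurring in $G$ are added, so the sequence is constant from $t = \ell(G)$ on. We have
\begin{equation}\label{eq:up}
  \rk_1(\vp * G) = \set{\bot} \iff L_{\ell(G)} \text{ contains a complementary pair}.
\end{equation}
Indeed, all literals set by $\rk_1$ lie in $L_{\ell(G)}$, so if a clause $C$ gets falsified, then $x, \ol{x} \in L_{\ell(G)}$ for any $x \in C$. If no clause gets falsified, then the literals set by $\vp$ and $\rk_1$ form a complement-free set to which a round adds nothing, and which thus contains $L_{\ell(G)}$.

\section{Systems of XOR-constraints from subspaces}
\label{sec:system}

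Fix an integer $r \ge 2$. All subspaces are linear subspaces of $\ZZ_2^{4r+1}$. A \textbf{point} is a non-zero vector $p$, with span $\spn{p} = \set{0,p}$; there are $n := 2^{4r+1} - 1$ points. Two subspaces \textbf{meet} if they have a common point. A subspace is \textbf{large} if its dimension is greater than $2r$, and \textbf{small} if its dimension is less than $r$.

\subsection{The XOR-clause-sets $F_r$}

Take a variable $v_p$ for each point $p$, and consider the equations
\begin{equation}\label{eq:system}
  \bigoplus_{p \in A \sm \set{0}} v_p = 1 \qquad \text{for all large subspaces } A.
\end{equation}
For a large subspace $B$ let $\vp_B$ be the partial assignment setting $v_p$ to $0$ for the points $p \in B$, and let $\beta_B$ be the total assignment with $\beta_B(v_p) = 1$ iff $p \in B$.

\begin{lem}\label{lem:roles}
  For every large $B$, no solution of \eqref{eq:system} extends $\vp_B$, while $\beta_B$ is a solution.
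\end{lem}
\begin{proof}
  $\vp_B$ violates the equation for $B$. For every large $A$ the dimension $d$ of $A \cap B$ is at least $2(2r+1) - (4r+1) = 1$, and so the number $2^d - 1$ of its points is odd.
\end{proof}

Being solvable, \eqref{eq:system} is equivalent to a subsystem of at most $n$ equations, given by a row basis, in which all variables still occur. Let $F_r$ be such a subsystem, written as an XOR-clause-set. Then $\ell(F_r) \le n^2 < 2^{8r+2}$.

\subsection{Small transversals}

Let $\rA$ be the kernel of a uniformly random $2r \times (4r+1)$ matrix over $\ZZ_2$. This is always a large subspace. The matrix maps a basis of a subspace $W$ to independent uniform vectors in $\ZZ_2^{2r}$, whence
\begin{equation}\label{eq:sparse}
  \Pr[W \sse \rA] = 2^{-2r \dim W}.
\end{equation}

\begin{defi}\label{def:exceptional}
  For a set $\cU$ of small subspaces, let $\cU^{\#}$ be the set of all small subspaces which meet every member of $\cU$. A large subspace is \textbf{exceptional} for $\cU$ if it meets every member of $\cU$, but contains no member of $\cU^{\#}$.
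\end{defi}

Both $\cU = \emptyset$ and the zero subspace are allowed here.

\begin{lem}\label{lem:switch}
  For every set $\cU$ of small subspaces, $\Pr[\rA \text{ is exceptional for } \cU] \le 2^{-r^2}$.
\end{lem}
\begin{proof}
  For each small $W \notin \cU^{\#}$ fix some $U_W \in \cU$ which does not meet $W$. Let $\cW_0$ consist of the zero subspace, and for $0 \le j < r$ let
  \[
    \cW_{j+1} := \set{W + \spn{p} : W \in \cW_j \sm \cU^{\#},\ p \text{ a point of } U_W}.
  \]
  Since $p \notin W$, the members of $\cW_j$ have dimension $j$. Since $U_W$ has fewer than $2^r$ points, $\abs{\cW_j} \le 2^{rj}$.

  Let $A$ be exceptional. If $A$ contains $W \in \cW_j$ with $j < r$, then $W \notin \cU^{\#}$, and $A$ contains a point $p$ of $U_W$; so $A$ contains $W + \spn{p} \in \cW_{j+1}$. Hence $A$ contains a member of $\cW_r$. By \eqref{eq:sparse} this has probability at most $2^{r^2} \cdot 2^{-2r^2}$.
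\end{proof}

\section{No short AC-representations for $F_r$}
\label{sec:lower}

\begin{thm}\label{thm:lower}
  For $r \ge 2$, every CNF-representation $G$ of $F_r$ with $\hd^{\var(F_r)}(G) \le 1$ has $\ell(G) \ge 2^{r^2/2 - 1}$.
\end{thm}
\begin{proof}
  Let $\ell := \ell(G)$. For each large $A$ fix a satisfying total assignment $\sigma_A$ of $G$ which extends $\beta_A$, and let $L_t(A)$ be the rounds of propagation in $G$ starting from $\vp_A$. By Lemma \ref{lem:roles}, $\sigma_A$ exists and $\vp_A * G$ is unsatisfiable. So by \eqref{eq:up} the set $L_\ell(A)$ contains a complementary pair.

  For $x \in \lit(G)$ we define sets $\cU_t(x)$ of small subspaces, which do not depend on $A$. Let $\cU_0(\ol{v_p}) := \set{\spn{p}}$ for every point $p$, and $\cU_0(x) := \emptyset$ for all other literals. Then let
  \begin{align*}
    \cT_t(C,x) &:= \bigcup_{y \in C \sm \set{x}} \cU_t(\ol{y})^{\#} && \text{for } x \in C \in G,\\
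    \cU_{t+1}(x) &:= \cU_t(x) \cup \bigcup_{C \in G,\ x \in C} \cT_t(C,x)^{\#} && \text{for } x \in \lit(G).
  \end{align*}
  Call a large subspace \emph{regular} if it is exceptional for none of the sets $\cU_t(\ol{x})$ and $\cT_t(C,x)$ with $0 \le t < \ell$ and $x \in C \in G$. These are at most $2\ell^2$ sets, so Lemma \ref{lem:switch} gives
  \begin{equation}\label{eq:regular}
    \Pr[\rA \text{ is regular}] \ge 1 - 2\ell^2 \cdot 2^{-r^2}.
  \end{equation}

  We claim that for regular $A$, all $x \in \lit(G)$ and $0 \le t \le \ell$:
  \begin{itemize}
  \item[(a)] If $x \in L_t(A)$, then $A$ contains some member of $\cU_t(x)$.
  \item[(b)] If $\sigma_A(x) = 0$, then $A$ meets every member of $\cU_t(x)$.
  \end{itemize}
  For $t = 0$ only $x = \ol{v_p}$ needs checking, and there both premises say $p \in A$. We now pass from $t$ to $t+1$.

  For (a), let $x$ be newly derived by the clause $C$. For each $y \in C \sm \set{x}$, by induction $A$ contains a member of $\cU_t(\ol{y})$, and therefore meets every member of $\cU_t(\ol{y})^{\#}$. So $A$ meets every member of $\cT_t(C,x)$. Being regular, it contains a member of $\cT_t(C,x)^{\#} \sse \cU_{t+1}(x)$.

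  For (b), let $\sigma_A(x) = 0$ and $x \in C \in G$. As $\sigma_A$ satisfies $C$, there is $y \in C \sm \set{x}$ with $\sigma_A(\ol{y}) = 0$. By induction $A$ meets every member of $\cU_t(\ol{y})$. Being regular, it contains a member of $\cU_t(\ol{y})^{\#} \sse \cT_t(C,x)$, and therefore meets every member of $\cT_t(C,x)^{\#}$. The members of $\cU_t(x)$ are met by induction. This proves the claim.

  Suppose there is a regular $A$, and take $x, \ol{x} \in L_\ell(A)$. By (a) there are $U \in \cU_\ell(x)$ and $U' \in \cU_\ell(\ol{x})$. For \emph{every} regular $B$ one of $x, \ol{x}$ is false under $\sigma_B$, and so by (b) $B$ contains one of the fewer than $2^r$ points of $U \cup U'$. By \eqref{eq:sparse} we get
  \[
    \Pr[\rA \text{ is regular}] \le 2^r \cdot 2^{-2r} \le \tfrac 12,
  \]
  which trivially holds also if no regular subspace exists. Together with \eqref{eq:regular} this yields $\ell^2 \ge 2^{r^2 - 2}$.
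\end{proof}

Since $\ell(F_r) < 2^{8r+2}$, the bound $2^{r^2/2-1}$ exceeds any given polynomial in $\ell(F_r)$ for sufficiently large $r$. \textbf{This proves Theorem \ref{thm:main}.}

\medskip\noindent Remarks:
\begin{enumerate}
\item In terms of the input, the bound is $n^{\Omega(\log n)}$ and also $\ell(F_r)^{\Omega(\log \ell(F_r))}$.
\item Theorem \ref{thm:main} holds already for XOR-clauses of length at most $3$. Splitting the equations of $F_r$ by new variables for partial sums at most triples $\ell(F_r)$, and a representation of the split system with relative hardness at most $1$ is also such a representation of $F_r$.
\end{enumerate}

\section{Bounded w-hardness}
\label{sec:whd}

For a satisfiable clause-set $G$, the condition $\whd^V(G) \le k$ means: whenever $\vp$ assigns only variables in $V$ and $\vp * G$ is unsatisfiable, $\vp * G$ has a resolution refutation in which every step has a parent clause of length at most $k$. That for fixed $k$ this can be reduced to relative hardness $1$ at polynomial cost is due to Gwynne and Kullmann, and is quoted in \cite{GK13} from a companion report. We include a proof.

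\begin{lem}\label{lem:collapse}
  Let $k \ge 1$, and let $G$ with $\ell(G) \ge 2$ be a CNF-representation of a satisfiable XOR-clause-set $F$ with $\whd^{\var(F)}(G) \le k$. Then $F$ has a CNF-representation $G'$ with $\hd^{\var(F)}(G') \le 1$ and $\ell(G') \le \ell(G)^{O(k)}$.
\end{lem}
\begin{proof}
  Take a new variable $e_S$ for each $S \sse \lit(G)$ with $\abs{S} \le k+1$. Obtain $G'$ by adding the following to $G$, written as clauses and omitting tautologies:
  \begin{itemize}
  \item[(i)] $\ol{e_\emptyset}$; \ $e_S$ if $S$ contains a complementary pair; \ and $x \to e_S$ for $x \in S$.
  \item[(ii)] $\bigwedge_{y \in C \sm S} e_{R \cup \set{\ol{y}}} \to e_S$, for all $C \in G$ and all $R \sse S$ with $\abs{R} \le k$.
  \item[(iii)] The same implications for all clauses $C \sse \lit(G)$ with $\abs{C} \le k$, with the additional premise $e_C$.
  \end{itemize}
  There are at most $(2\ell(G)+1)^{k+1}$ sets $S$, which gives the size bound.

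  Extend a satisfying total assignment of $G$ by letting $e_S = 1$ iff $S$ contains a true literal. This satisfies (i). If an implication in (ii) or (iii) failed, then all literals of $S$, hence of $R$, hence of $C \sm S$ would be false. So $C$ would be falsified, contradicting $C \in G$ resp.\ $e_C = 1$. Thus $G'$ is a CNF-representation of $F$.

  Now let $\vp$ assign only variables of $F$, with $\vp * G'$ unsatisfiable. Then $\vp * G$ is unsatisfiable; take a refutation tree as in the definition of w-hardness. Let $L$ be the final round of propagation in $G'$ from $\vp$. We show $e_R \in L$ for every clause $R$ of the tree with $\abs{R} \le k$, by induction on the height of its derivation. For $R = \bot$, together with (i) and \eqref{eq:up}, this finishes the proof.

  Follow a path $R = R_0, R_1, \dots, R_j$ to an axiom, such that $R_i$ is the resolvent of $R_{i+1}$ and a clause $C_i$ with $\abs{C_i} \le k$. By induction $e_{C_i} \in L$. Call a literal $y$ \emph{excluded} if $e_{R \cup \set{\ol{y}}} \in L$. The literals of $R_0$ are excluded by (i). Assume that those of $R_i$ are, and let $x \in C_i$ be the resolution literal. Since $C_i \sm \set{x} \sse R_i$, (iii) with $C = C_i$ and $S = R \cup \set{x}$ shows that $\ol{x}$ is excluded. Hence so are all literals of $R_{i+1} \sse R_i \cup \set{\ol{x}}$. Finally, the axiom $R_j$ arises from some $C \in G$ by deleting literals falsified by $\vp$, and these are excluded by (i). So (ii) with $S = R$ yields $e_R \in L$.
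\end{proof}

By Theorem \ref{thm:lower} and Lemma \ref{lem:collapse}:

\begin{corol}\label{cor:whd}
  For $k \ge 1$ and $r \ge 2$, every CNF-representation $G$ of $F_r$ with $\whd^{\var(F_r)}(G) \le k$ has $\ell(G) \ge 2^{\Omega(r^2/k)}$. So for no fixed $k$ do all XOR-clause-sets have polynomial-size CNF-representations of relative w-hardness at most $k$.
\end{corol}

\section{Conclusion and open problems}
\label{sec:open}

The lower bound of \cite{GK13} follows from two properties of large subspaces: any two share an odd number of points, and a random one rarely contains a given non-zero subspace. The first property provides the linear system, and the second lets the switching argument work for solutions and inconsistent assignments alike.

For the assignments $\vp_A$ the exponent $r^2$ is optimal up to a constant factor. There are at most $2^{2r(4r+1)}$ large subspaces, since each is the kernel of a $2r \times (4r+1)$ matrix. Adding the implied clauses $\set{v_p : p \in A \sm \set{0}}$ to the standard translation of $F_r$ thus gives a representation of size $2^{O(r^2)}$ in which every $\vp_A$ falsifies a clause.

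It would be interesting to obtain the known exponential bounds in an equally simple way. Is there a constant $\varepsilon > 0$ and, for infinitely many $n$, a distribution on subsets of an $n$-element set, such that any two sets in its support (equal or not) have odd intersection, while each set $W$ with $\abs{W} \le n^{\varepsilon}$ is contained in the random set with probability at most $n^{-\varepsilon \abs{W}}$?

\begin{thebibliography}{99}

\bibitem{BGW99}
L.~Babai, A.~G\'al, and A.~Wigderson.
Superpolynomial lower bounds for monotone span programs.
\emph{Combinatorica}, 19(3):301--319, 1999.

\bibitem{BU99}
C.~Berg and S.~Ulfberg.
Symmetric approximation arguments for monotone lower bounds without sunflowers.
\emph{Computational Complexity}, 8:1--20, 1999.

\bibitem{BKNW09}
C.~Bessiere, G.~Katsirelos, N.~Narodytska, and T.~Walsh.
Circuit complexity and decompositions of global constraints.
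In \emph{IJCAI 2009}, pages 412--418, 2009.

\bibitem{CFMSY25}
B.~Cavalar, T.~Bor\'em Fabris, P.~Mukhopadhyay, S.~Srinivasan, and A.~Yehudayoff.
Negations are powerful even in small depth.
arXiv:2512.19515, 2025.

\bibitem{CFMSY26}
B.~Cavalar, T.~Bor\'em Fabris, P.~Mukhopadhyay, S.~Srinivasan, and A.~Yehudayoff.
Derandomized sunflowers and radical lower bounds.
arXiv:2611.23109, 2026.

\bibitem{CGRSS25}
B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova, and D.~Sokolov.
Monotone circuit complexity of matching.
arXiv:2507.16105, 2025.

\bibitem{GGKS20}
A.~Garg, M.~G\"o\"os, P.~Kamath, and D.~Sokolov.
Monotone circuit lower bounds from resolution.
\emph{Theory of Computing}, 16(13):1--30, 2020.

\bibitem{GKRS19}
M.~G\"o\"os, P.~Kamath, R.~Robere, and D.~Sokolov.
Adventures in monotone complexity and TFNP.
In \emph{ITCS 2019}, volume 124 of LIPIcs, pages 38:1--38:19, 2019.

\bibitem{GK13}
M.~Gwynne and O.~Kullmann.
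On SAT representations of XOR constraints.
arXiv:1309.3060, 2013.

\bibitem{GK14}
M.~Gwynne and O.~Kullmann.
A framework for good SAT translations, with applications to CNF representations of XOR constraints.
arXiv:1406.7398, 2014.

\bibitem{Hak95}
A.~Haken.
Counting bottlenecks to show monotone $\mathrm{P} \ne \mathrm{NP}$.
In \emph{FOCS 1995}, pages 36--40, 1995.

\bibitem{Juk99}
S.~Jukna.
Combinatorics of monotone computations.
\emph{Combinatorica}, 19(1):65--85, 1999.

\bibitem{Juk12}
S.~Jukna.
\emph{Boolean Function Complexity: Advances and Frontiers}.
Springer, 2012.

\bibitem{MS77}
F.~J. MacWilliams and N.~J.~A. Sloane.
\emph{The Theory of Error-Correcting Codes}.
North-Holland, 1977.

\bibitem{Raz85}
A.~A. Razborov.
Lower bounds on monotone complexity of the logical permanent.
\emph{Matematicheskie Zametki}, 37(6):887--900, 1985.

\bibitem{She26}
K.~Sheshadri.
Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits.
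arXiv:2608.07611, 2026.

\end{thebibliography}

\end{document}
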